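# Entanglement Entropy and One-Body Correlations for Interacting Fermions: a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fermions with arbitrary interactions, in any pure state of definite fermion parity and finite mean particle number. We prove that the von Neumann entanglement entropy of a domain is at least the relative entropy between the one-body density matrix $C$ and its block-diagonal part. Every Slater determinant gives equality. For mixed states, the same bound holds for the entanglement cost, defined as the regularised entanglement of formation under parity superselection. It follows that Klich's entropy–variance inequality holds for interacting fermions, with the same constant $4\ln2$, once the variance is replaced by the skew information of $C$. It also follows that, for $N$ fermions with finite root-mean-square momentum $\Delta p$ along an axis, the entanglement cost across a perpendicular plane, integrated over its position, is at least $0.548\,N\hbar/\Delta p$. For non-interacting rotating fermions restricted to the lowest Landau level, the bound gives the exact entanglement cost of a centered disk at every temperature.

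---

Experiments on atomic gases give good access to densities, to first-order coherence and to number fluctuations [1]. The entanglement entropy $S$ of a domain ${\cal D}$ depends on correlations of all orders and is much harder to reach. One would therefore like to know how much entanglement the simple observables can certify.

For a Slater determinant the answer is complete. Let $\lambda_k$ be the eigenvalues of the overlap matrix of the occupied orbitals in ${\cal D}$, and let $h(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$. Then [2,3]

$$S=\sum_k h(\lambda_k),\qquad {\rm Var}(N_{\cal D})=\sum_k\lambda_k(1-\lambda_k).\tag{1}$$

This gives Klich's inequality $S\ge4\ln2\,{\rm Var}(N_{\cal D})$ [3], and $S$ can be reconstructed from the full counting statistics [4]. Lacroix-A-Chez-Toine, Majumdar and Schehr [5] evaluated (1) for a rapidly rotating trapped gas. They found $S\approx\alpha_1{\rm Var}(N_{\cal D})$ for large disks in the bulk, with $\alpha_1=3.2017\ldots$, and showed that this proportionality fails at the edge. Higher Landau levels and excited states were treated later [6].

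These results rest on Wick's theorem and on the purity of the state. With interactions, the reconstruction from counting statistics fails, for instance in the Laughlin state [7]. At positive temperature, $S$ no longer measures entanglement, and one usually computes the negativity or the mutual information instead [8].

For bosons, lower bounds from second moments can be obtained through the extremality of Gaussian states [9]. For fermions there are obstacles. The entanglement of formation is not additive [10], and Gaussian decompositions of Gaussian states need not be optimal [11]. The closest result that we know is a bound of Adesso [11] in terms of the pairing amplitude, for two modes on each side. The bounds of Ref. [12] concern partitions of the particles rather than of space.

In this Letter we show that the entropy formula in (1), suitably written, is a lower bound for all states of definite parity and finite mean particle number. The number of modes is arbitrary, and no Hamiltonian enters.

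*Model.* Let $\mathfrak h$ be a separable one-particle space, $P$ an orthogonal projection and $\bar P=1-P$. The main example is $\mathfrak h=L^2(\mathbb R^d)$, with $P$ the indicator function of ${\cal D}$. The Fock space ${\cal F}(\mathfrak h)$ is identified with ${\cal F}(P\mathfrak h)\otimes{\cal F}(\bar P\mathfrak h)$ through $u\wedge v\leftrightarrow u\otimes v$.

Throughout, a *state* is a density matrix $\rho$ on ${\cal F}(\mathfrak h)$ that commutes with the parity $(-1)^{\hat N}$ and has finite mean particle number. A pure state thus has definite parity. This covers all states with a fixed number of fermions, as well as paired states.

The one-body density matrix is defined by $\langle g,Cf\rangle={\rm Tr}[\rho\,c^\dagger(f)c(g)]$. For an operator $M$ on $\mathfrak h$, write $\hat M=PMP+\bar PM\bar P$. Our bound is the relative entropy

$${\cal R}(C)={\rm Tr}\,[C(\ln C-\ln\hat C)],\tag{2}$$

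which is known, for normalised $C$, as a measure of coherence [13]. We use the following standard properties of relative entropy [14]. The functional ${\cal R}$ is nonnegative, convex, homogeneous of degree one, additive on direct sums and lower semicontinuous in trace norm. For mutually orthogonal projections $Q_k$ commuting with $P$, monotonicity under pinching gives

$${\cal R}(C)\ge\sum_k{\cal R}(Q_kCQ_k).\tag{3}$$

We also use the Wigner–Yanase skew information [15] of $C$,

$${\cal V}=\|P\sqrt C\,\bar P\|_{\rm HS}^2=\int_{\cal D}dx\int_{\overline{\cal D}}dy\,|\sqrt C(x,y)|^2,\tag{4}$$

where $\sqrt C$ is the operator square root. For a Slater determinant, $C$ is a projection, and the nonzero eigenvalues of $\hat C$ are the nonzero numbers among $\lambda_k$ and $1-\lambda_k$. In that case ${\cal R}(C)=S$ and ${\cal V}={\rm Var}(N_{\cal D})$.

For a mixed state, the entanglement of formation and the entanglement cost are

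$$E_F(\rho)=\inf_\mu\int S(\Psi)\,d\mu(\Psi),\qquad E_C(\rho)=\lim_{n\to\infty}\frac1nE_F(\rho^{\otimes n})\le E_F(\rho).\tag{5}$$

Here $\mu$ runs over ensembles of pure states with average $\rho$, and $\rho^{\otimes n}$ lives on ${\cal F}(\mathfrak h^{\oplus n})$. Both quantities equal $S$ for pure states. At fixed particle number the parity restriction is automatic, and the signs produced by regrouping the $n$ copies are a local unitary. One then recovers the usual definitions, whose operational meaning is established in Ref. [16].

We shall apply the results to the rotating gas of Ref. [5], whose one-particle Hamiltonian is ${\bf p}^2/2+r^2/2-\Omega L_z$, with $0<\Omega<1$ and $\hbar=1$. The orbitals of its lowest Landau level (LLL), and their weights in the centered disk ${\cal D}_r$ of radius $r$, are

$$\phi_k(z)=\frac{z^{k-1}e^{-|z|^2/2}}{\sqrt{\pi(k-1)!}},\qquad\lambda_k(r)=e^{-r^2}\sum_{j\ge k}\frac{r^{2j}}{j!},\qquad k\ge1.\tag{6}$$

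The level spacing is $1-\Omega$. We set $\vartheta=T/(1-\Omega)$ and $n_k=\langle\phi_k,C\phi_k\rangle$.

*Main results.* The central statement is the following.

**Theorem 1.** *For every projection $P$ and every state as defined above,*

$$E_C(\rho)\ \ge\ {\cal R}(C).\tag{7}$$

*In particular, $S(\Psi)\ge{\cal R}(C)$ for every pure state of definite parity and finite mean particle number. Equality holds for every Slater determinant.*

With finitely many modes, and with $C_{\cal D}$, $C_{\overline{\cal D}}$ the two diagonal blocks of $C$, this reads

$$S\ \ge\ {\rm Tr}\,C\ln C-{\rm Tr}\,C_{\cal D}\ln C_{\cal D}-{\rm Tr}\,C_{\overline{\cal D}}\ln C_{\overline{\cal D}}.$$

One may first apply a Bogoliubov transformation on each side, which does not change $S$. By the modewise decomposition of Ref. [17], the optimised bound is then exact for every pure Gaussian state.

Fermi statistics is essential. For $N$ bosons in one orbital of weight $\lambda$ in ${\cal D}$, one has ${\cal R}=Nh(\lambda)$ but $S\le\ln(N+1)$.

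By (3), partial knowledge of $C$ is enough. Take one orbital on each side, with occupations $n,n'$ and coherence $c$. This pair contributes

$$(n+n')\left[h\Big(\frac n{n+n'}\Big)-h\Big(\frac12+\frac{\sqrt{(n-n')^2+4|c|^2}}{2(n+n')}\Big)\right],$$

and the contributions of mutually orthogonal pairs add, however strongly the pairs are correlated.

The number variance itself cannot bound $S$ linearly in general. An equal superposition of two Slater determinants, one with all $N$ particles inside ${\cal D}$ and one with all outside, has variance $N^2/4$ and entropy $\ln2$. The inequality does survive with ${\cal V}$.

**Theorem 2.** *(a) For every state and every $P$,*

$$E_C(\rho)\ \ge\ {\cal R}(C)\ \ge\ 4\ln2\;{\cal V}.\tag{8}$$

*(b) Let $\mathfrak h=L^2(\mathbb R^d)$, $N={\rm Tr}\,C>0$ and $\Delta p^2={\rm Tr}(p_1Cp_1)/N<\infty$. Let $E_C(t)$ and ${\cal V}(t)$ refer to the half-space $\{x_1<t\}$. Then*

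$$\int_{\mathbb R}E_C(t)\,dt\ \ge\ 4\ln2\int_{\mathbb R}{\cal V}(t)\,dt\ \ge\ 4\ln2\Big(\frac{e_0}3\Big)^{3/2}\frac N{\Delta p}\ \ge\ 0.548\,\frac N{\Delta p}.\tag{9}$$

*Here $-e_0=-1.01879\ldots$ is the first zero of ${\rm Ai}'$, and the first integral may be read as a lower integral.*

The constant in (8) is optimal, as one fermion with $\lambda=1/2$ shows. The constant in (9) cannot exceed $0.904$, because one fermion in a Gaussian wave packet gives $\sigma_1/\sqrt2$, where [5]

$$\sigma_1=\int_{\mathbb R}h\big(\tfrac12{\rm erfc}\,x\big)\,dx=1.2773\ldots$$

Equation (9) is an area law from below. For a gas of mean density $n$ in a box, the entanglement cost per unit area, averaged over parallel cuts, is at least $0.548\,n\hbar/\Delta p$. Interactions and temperature enter only through the kinetic energy.

For the rotating gas, Theorem 1 is saturated by mixed states as well.

**Theorem 3.** *Let ${\cal D}={\cal D}_r$.*

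*(a) Every state supported in the LLL, interacting or not, satisfies*

$$E_C\ \ge\ \sum_kn_k\,h(\lambda_k(r)).\tag{10}$$

*(b) For the canonical Gibbs state of $N$ non-interacting fermions restricted to the LLL, at any temperature,*

$$E_C=E_F=\sum_kn_k\,h(\lambda_k(r)),\qquad{\cal V}=\sum_kn_k\,\lambda_k(r)(1-\lambda_k(r)).\tag{11}$$

*Moreover, ${\cal V}$ is the least average number variance over all pure-state decompositions of this state.*

*(c) For the same Gibbs state, let $N\to\infty$ and $f(y)=[1+e^{y/\vartheta}/(e^{N/\vartheta}-1)]^{-1}$. If $r\to\infty$ and $r/\vartheta\to0$, then*

$$E_C\sim\sqrt2\,\sigma_1\,r\,f(r^2),\qquad E_C/{\cal V}\to\alpha_1=\sqrt{2\pi}\,\sigma_1.\tag{12}$$

*If $\vartheta=\theta\sqrt{2N}$ and $r=\sqrt N+s/\sqrt2$, with $\theta>0$ and $s$ fixed, then*

$$\frac{E_C}{\sqrt{2N}}\to\int_{\mathbb R}\frac{h(\frac12{\rm erfc}\,x)}{1+e^{(x+s)/\theta}}\,dx.\tag{13}$$

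*Equation (13) also holds for ${\cal V}$, with $h(\lambda)$ replaced by $\lambda(1-\lambda)$.*

The least average variance is one quarter of the quantum Fisher information [18]. As $\theta\to0$, Eq. (13) tends to the edge function of Ref. [5]. For $\vartheta\gg\sqrt N$, the regime (12) includes the edge of the cloud. The proportionality that fails there at $T=0$ is thus restored, with the same $\alpha_1$, between the entanglement cost and the quantum part of the variance.

*Entanglement entropy.* We prove Theorem 1 here for a pure state with $\dim\mathfrak h<\infty$. The passage to infinitely many modes and to mixed states is in Section I of the Supplementary Material.

The proof has three steps: a two-replica formula, an iteration, and an interpolation. The fermionic replica twist is standard [19], and two-copy purity estimates were used for antisymmetric states in Ref. [20]. Differentiating a norm inequality to obtain an entropy inequality is also classical, see e.g. Ref. [21]. The main new ingredient is Lemma 2.

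For a linear map $V$, let $\Gamma(V)(f_1\wedge\dots\wedge f_n)=Vf_1\wedge\dots\wedge Vf_n$. Then $\Gamma(VW)=\Gamma(V)\Gamma(W)$ and $\Gamma(V^\dagger)=\Gamma(V)^\dagger$. We write $\|\Phi\|_p$ for the $\ell^p$ norm of the Schmidt coefficients of $\Phi$, that is, the Schatten norm of its coefficient matrix. In particular $\|\Phi\|_2=\|\Phi\|$.

(i) Fix a vector $\Psi$ of definite parity, not necessarily normalised. For an operator $G$ on two replicas $\mathfrak h\oplus\mathfrak h$, put

$$\langle G\rangle=\langle\Psi^1\wedge\Psi^2,\ \Gamma(G)\,\Psi^1\wedge\Psi^2\rangle,$$

where superscripts label the replicas. For an operator $a\ge0$ on $\mathfrak h$, let $Wf=a^{1/2}f\oplus f\in\mathfrak h'\oplus\mathfrak h''$, where $\mathfrak h'$ and $\mathfrak h''$ are copies of $\mathfrak h$. Let $\varrho_a\ge0$ be the unnormalised reduced density matrix of $\Gamma(W)\Psi$ on ${\cal F}(\mathfrak h'')$.

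**Lemma 1.** *For all operators $x,y$ on $\mathfrak h$,*

$$\left\langle\begin{pmatrix}a&-x\\ y&a\end{pmatrix}\right\rangle={\rm Tr}\,[\varrho_a\Gamma(x)\varrho_a\Gamma(y)].\tag{14}$$

*Proof.* Expand $\Gamma(W)\Psi=\sum_iu_i\wedge v_i$ in an occupation basis $(u_i)$ of ${\cal F}(\mathfrak h')$. Each $v_i$ has a definite parity $|v_i|$, and $\varrho_a=\sum_i|v_i\rangle\langle v_i|$.

The matrix in (14) equals $(W\oplus W)^\dagger K(W\oplus W)$. Here $K$ is the identity on both replicas of $\mathfrak h'$, and on those of $\mathfrak h''$ it sends $f^1\mapsto(yf)^2$ and $f^2\mapsto-(xf)^1$. Thus

$$\Gamma(K)\,u_i^1\wedge v_i^1\wedge u_j^2\wedge v_j^2=(-1)^{|v_j|}\,u_i^1\wedge(\Gamma(y)v_i)^2\wedge u_j^2\wedge(\Gamma(x)v_j)^1.$$

The overlap of this vector with $u_{i'}^1\wedge v_{i'}^1\wedge u_{j'}^2\wedge v_{j'}^2$ vanishes unless $i'=i$, $j'=j$ and $|v_i|=|v_j|$. In that case, exchanging the second and fourth factors produces the sign $(-1)^{|v_j|^2+2|v_j||u_j|}=(-1)^{|v_j|}$, which cancels the prefactor. The overlap is therefore $\langle v_i,\Gamma(x)v_j\rangle\langle v_j,\Gamma(y)v_i\rangle$. This expression also vanishes when $|v_i|\ne|v_j|$, so summing over $i,j$ gives (14). ∎

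For $a,b\ge0$, define

$$F(a,b)=\left\langle\begin{pmatrix}a&-b\\ b&a\end{pmatrix}\right\rangle={\rm Tr}\,\big[(\Gamma(b)^{1/2}\varrho_a\Gamma(b)^{1/2})^2\big].\tag{15}$$

The operator being squared is the reduced density matrix of the image of $\Psi$ under the second quantisation of $f\mapsto a^{1/2}f\oplus b^{1/2}f$. For any operator $V$ on $\mathfrak h$, the polar decompositions of $PV$ and $\bar PV$ show that $\Gamma(V)\Psi$ is such an image, up to local isometries. Hence

$$\|\Gamma(V)\Psi\|_4^4=F(V^\dagger PV,\ V^\dagger\bar PV).\tag{16}$$

(ii) We now bound $F$.

**Lemma 2.** *For all $a,b\ge0$, commuting or not, and all $\Psi$ of definite parity,*

$$F(a,b)\le\big\langle\Psi,\ \Gamma\big(\sqrt{a^2+b^2}\big)\Psi\big\rangle^2.\tag{17}$$

If $a$ and $b$ commute, the matrix in (15) is $\sqrt{a^2+b^2}$ times a rotation, thanks to the fermionic sign, and (17) is the Schwarz inequality. In general we reach the commuting case by repeated polar decompositions, in the spirit of the Aluthge iteration [22].

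*Proof.* Let $Z=a+ib$ and $|Z|=(Z^\dagger Z)^{1/2}$. Define

$$a'=\tfrac12(|Z|+|Z^\dagger|),\qquad\beta=\tfrac12(|Z|-|Z^\dagger|),\qquad b'=|\beta|.$$

Then $a',b'\ge0$. We claim that

$$a'^2+b'^2=a^2+b^2,\qquad({\rm Tr}\,a')^2\ge({\rm Tr}\,a)^2+({\rm Tr}\,b)^2,\qquad F(a,b)\le F(a',b').\tag{18}$$

In the first relation, both sides equal $\frac12(Z^\dagger Z+ZZ^\dagger)$. The second follows from ${\rm Tr}\,a'={\rm Tr}|Z|\ge|{\rm Tr}\,Z|$.

For the third, let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, with spectral projections $\Pi_\pm=\frac12(1\mp iJ)$. The matrix in (15) is

$$G=a\otimes1+b\otimes J=Z\otimes\Pi_++Z^\dagger\otimes\Pi_-.$$

Consequently

$$|G|=a'\otimes1-i\beta\otimes J,\qquad|G^\dagger|=a'\otimes1+i\beta\otimes J.$$

Write $G=|G^\dagger|^{1/2}U|G|^{1/2}$ with $U$ unitary. Since $\Gamma(U)$ is unitary, the Schwarz inequality gives

$$F(a,b)=\langle G\rangle\le\langle|G|\rangle^{1/2}\langle|G^\dagger|\rangle^{1/2}.$$

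The two expectations on the right are given by Lemma 1, with $a'$ in place of $a$ and $x=y=\mp i\beta$. Use the occupation basis built from eigenvectors of $\beta$. In this basis $\Gamma(\mp i\beta)$ is diagonal, with entries $w_m$, and $\Gamma(b')$ is diagonal with entries $|w_m|$. Therefore

$$\langle a'\otimes1\mp i\beta\otimes J\rangle=\sum_{m,n}w_mw_n|(\varrho_{a'})_{mn}|^2\le\sum_{m,n}|w_m||w_n||(\varrho_{a'})_{mn}|^2=F(a',b').$$

This proves (18).

Now iterate the map $(a,b)\mapsto(a',b')$, obtaining a sequence $(a_n,b_n)$. By the first relation in (18), the $a_n$ are bounded. By the second, $\sum_n({\rm Tr}\,b_n)^2<\infty$. Since $b_n\ge0$, this forces $b_n\to0$, and hence $a_n\to\sqrt{a^2+b^2}$. The third relation and the continuity of $F$ give $F(a,b)\le F(\sqrt{a^2+b^2},0)$. The two replicas now decouple, and we obtain (17). ∎

(iii) Let $M>0$ be any positive definite operator on $\mathfrak h$, and set $V(\zeta)=\hat M^{-\zeta}M^\zeta$. Apply (16) to the vector $\Psi'=\Gamma(M^{-1/4})\Psi$ and the operator $V=\hat M^{-1/4}M^{1/2}$. The two arguments of $F$ are

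$$a=M^{1/2}\hat M^{-1/2}PM^{1/2},\qquad b=M^{1/2}\hat M^{-1/2}\bar PM^{1/2}.$$

Since $P$ commutes with $\hat M$ and $PMP=P\hat M$, we have $a^2=M^{1/2}PM^{1/2}$. Similarly $b^2=M^{1/2}\bar PM^{1/2}$, so that $a^2+b^2=M$. Lemma 2 yields

$$\|\Gamma(V(\tfrac14))\Psi\|_4^4\le\langle\Psi',\Gamma(M^{1/2})\Psi'\rangle^2=\|\Psi\|^4.\tag{19}$$

The function $X(\zeta)=\Gamma(V(\zeta))\Psi$ is analytic and bounded on the strip $0\le{\rm Re}\,\zeta\le\frac14$. For real $t$, the operator $\Gamma(M^{it})$ is a parity-preserving unitary, and $\Gamma(\hat M^{-it})$ is a product of local unitaries. It follows that $\|X\|_2=\|\Psi\|$ on the left boundary and, by (19), that $\|X\|_4\le\|\Psi\|$ on the right boundary.

Under these two bounds, the three-lines theorem for Schatten norms [23] states that $\|X(\epsilon)\|_p\le\|\Psi\|$ for $0<\epsilon\le\frac14$ and $1/p=\frac12-\epsilon$.

Apply this to $\Gamma(V(\epsilon))^{-1}\Psi$, with $\|\Psi\|=1$, and put $p=2q$. Then $\ln\|\Psi\|_{2q}=-\epsilon S_q$, where $S_q$ is the Rényi entanglement entropy. We obtain

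$$S_q\ \ge\ -\frac1\epsilon\ln\big\|\Gamma(M^{-\epsilon}\hat M^\epsilon)\Psi\big\|,\qquad\epsilon=\frac{q-1}{2q},\quad1<q\le2.\tag{20}$$

The norm in (20) equals $1-\epsilon\,{\rm Tr}[C(\ln M-\ln\hat M)]+O(\epsilon^2)$. Letting $q\to1$ gives

$$S\ \ge\ {\rm Tr}\,[C(\ln M-\ln\hat M)].\tag{21}$$

Finally, choose $M=C+\delta$ and let $\delta\downarrow0$. This gives $S\ge{\cal R}(C)$. ∎

*Number variance.* We turn to Theorem 2. For part (a), assume first that $\dim\mathfrak h<\infty$. Let $U=P-\bar P$, so that $\hat C=\frac12(C+UCU)$. On matrices with the Hilbert–Schmidt product, consider the positive operator

$${\cal L}X=\tfrac12(CX+XUCU).$$

For Hermitian $X$ we have $\langle X,{\cal L}X\rangle={\rm Tr}(\hat CX^2)$. For $t>0$, the trial matrix $X=(\hat C+t)^{-1}$ therefore gives

$$\langle1,({\cal L}+t)^{-1}1\rangle=\sup_X\big\{2\,{\rm Re\,Tr}X-\langle X,({\cal L}+t)X\rangle\big\}\ge{\rm Tr}(\hat C+t)^{-1}.$$

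We insert this into the representation

$$g(x):=x\ln x=\int_0^\infty\Big[\frac x{1+t}-1+\frac t{x+t}\Big]dt.$$

The affine terms agree, because $\langle1,1\rangle={\rm Tr}\,1$ and $\langle1,{\cal L}1\rangle={\rm Tr}\,\hat C$. Let $\xi_i$ be orthonormal eigenvectors of $C$, with eigenvalues $\nu_i$. Then ${\cal L}$ has eigenvectors $|\xi_i\rangle\langle U\xi_j|$, with eigenvalues $(\nu_i+\nu_j)/2$. With $U_{ij}=\langle\xi_i,U\xi_j\rangle$, we find

$${\rm Tr}\,g(\hat C)\le\langle1,g({\cal L})1\rangle=\sum_{i,j}|U_{ij}|^2\,g\Big(\frac{\nu_i+\nu_j}2\Big).$$

This reduces the problem to classical weights of the Nussbaum–Szkoła type [24]. The matrix $|U_{ij}|^2$ is doubly stochastic, and ${\cal R}(C)={\rm Tr}\,g(C)-{\rm Tr}\,g(\hat C)$. Using the scalar inequality $h(\lambda)\le2\ln2\sqrt{\lambda(1-\lambda)}$ [25], we get

$$\begin{aligned}{\cal R}(C)&\ge\sum_{i,j}|U_{ij}|^2\,\frac{\nu_i+\nu_j}2\Big[\ln2-h\Big(\frac{\nu_i}{\nu_i+\nu_j}\Big)\Big]\\&\ge\frac{\ln2}2\sum_{i,j}|U_{ij}|^2(\sqrt{\nu_i}-\sqrt{\nu_j})^2=\frac{\ln2}2\,\|[\sqrt C,U]\|_{\rm HS}^2=4\ln2\;{\cal V}.\end{aligned}$$

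Terms with $\nu_i=\nu_j=0$ are read as zero. Infinite dimensions are treated in Section I of the Supplementary Material.

For part (b), let $K(x,y)$ be the kernel of $\sqrt C$, and let $u=x_1-y_1$. Since $|K|$ is symmetric,

$$\int{\cal V}(t)\,dt=\frac12\iint|u|\,|K(x,y)|^2\,dx\,dy.$$

We have $\|K\|^2=N$ and $\|\partial_{x_1}K\|^2=\|\partial_{y_1}K\|^2=N\Delta p^2$. At fixed $x_1+y_1$ one has $\partial_u=\frac12(\partial_{x_1}-\partial_{y_1})$, so $\|\partial_uK\|^2\le N\Delta p^2$.

For every $w>0$, the operator $-\partial_u^2+w^{-3}|u|$ has ground-state energy $e_0w^{-2}$. Hence

$$\iint|u|\,|K|^2\ \ge\ N\sup_{w>0}\,(e_0w-\Delta p^2w^3)=2\Big(\frac{e_0}3\Big)^{3/2}\frac N{\Delta p}.$$

Together with (8), this proves (9). ∎

*Rotating fermions.* Let $Q_k$ project onto the span of $P\phi_k$ and $\bar P\phi_k$. These projections commute with $P$. They are mutually orthogonal, because they belong to different angular momenta.

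For a state in the LLL, $Q_kCQ_k=n_k|\phi_k\rangle\langle\phi_k|$, and ${\cal R}$ of this operator equals $n_kh(\lambda_k)$. Equations (3) and (7) then give (10). If interactions or temperature populate higher Landau levels, the same argument applies with the general two-mode expression given below Theorem 1.

The Gibbs state is a mixture of Slater determinants of the $\phi_k$. By (1), their average entropy is $\sum_kn_kh(\lambda_k)$. This is an upper bound on $E_F$ that matches (10), which proves the first part of (11). The second part follows from $\sqrt C=\sum_k\sqrt{n_k}\,|\phi_k\rangle\langle\phi_k|$.

Next, write $N_{\cal D}^2=\sum_iP_i+\sum_{i\ne j}P_iP_j$, and compress each $P_i$ to the LLL, where it becomes ${\rm diag}(\lambda_k)$. For any $N$-fermion vector in the LLL, this gives

$${\rm Var}(N_{\cal D})={\rm Var}\Big(\sum_k\lambda_k\hat n_k\Big)+\sum_k\langle\hat n_k\rangle\lambda_k(1-\lambda_k),$$

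where $\hat n_k=c^\dagger(\phi_k)c(\phi_k)$. Every decomposition of the Gibbs state thus has average variance at least ${\cal V}$, and the decomposition into Slater determinants attains it. This proves Theorem 3(a,b). Part (c) is derived in Section II of the Supplementary Material.

In conclusion, the one-body density matrix of a fermionic state certifies an explicit amount of entanglement, and this amount is exact for Slater determinants and for centered disks in the thermal LLL gas. In the LLL, Eq. (10) shows that no correlations can lower the entanglement of a centered disk below that of independent fermions with the same occupations.

We do not claim a matching upper bound for interacting states. Indeed, ${\cal R}(C)$ vanishes whenever $C$ is block diagonal, so it misses entanglement carried only by higher correlations. The Rényi bound (20) also involves more than $C$. It would be interesting to know whether two-body correlations yield a refinement that remains exact for free fermions.

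---

# Supplementary Material

## I. Infinitely many modes and mixed states

In this section we complete the proofs of Theorems 1 and 2. Let $Q_n\uparrow1$ be finite-rank projections commuting with $P$.

### (i) Pure states

Let $\Psi$ be a pure state and put $\Psi_n=\Gamma(Q_n)\Psi$. This vector has definite parity and involves finitely many modes. Since $\Gamma(Q_n)$ is a product of two local projections, the ordered Schmidt coefficients of $\Psi_n$ are bounded term by term by those of $\Psi$.

The function $(p_i)\mapsto-\sum_ip_i\ln(p_i/\sum_jp_j)$ is nondecreasing in each variable. Together with the finite-dimensional result and the homogeneity of ${\cal R}$, this gives

$$S(\Psi)\ \ge\ \|\Psi_n\|^2\,S(\Psi_n/\|\Psi_n\|)\ \ge\ {\cal R}(C_n),$$

where $C_n$ is the one-body density matrix of the unnormalised vector $\Psi_n$. For every bounded operator $O$ on $\mathfrak h$,

$$|{\rm Tr}\,O(C_n-C)|\le2\|O\|\;\|\hat N^{1/2}\Psi\|\;\|\hat N^{1/2}(\Psi_n-\Psi)\|.$$

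The last factor tends to zero, because $\Gamma(Q_n)$ commutes with $\hat N$ and converges strongly to the identity. Hence $C_n\to C$ in trace norm. Lower semicontinuity yields $S(\Psi)\ge{\cal R}(C)$.

### (ii) Mixed states

If the ensemble $\mu$ has average $\rho$, then $C=\int C_\Psi\,d\mu(\Psi)$. Since ${\cal R}$ is convex and lower semicontinuous, Jensen's inequality applies:

$$\int S(\Psi)\,d\mu\ \ge\ \int{\cal R}(C_\Psi)\,d\mu\ \ge\ {\cal R}(C).$$

Thus $E_F(\rho)\ge{\cal R}(C)$. In $\rho^{\otimes n}$, the one-body correlations between different copies vanish by parity, so its one-body density matrix is $C^{\oplus n}$. Therefore $E_F(\rho^{\otimes n})\ge n{\cal R}(C)$, which proves (7).

### (iii) Skew information

By (3) and the finite-dimensional inequality,

$${\cal R}(C)\ \ge\ {\cal R}(Q_nCQ_n)\ \ge\ 4\ln2\,\|P\sqrt{Q_nCQ_n}\,\bar P\|_{\rm HS}^2.$$

Here $Q_nCQ_n\to C$ in trace norm. The inequality $\|\sqrt A-\sqrt B\|_{\rm HS}^2\le{\rm Tr}|A-B|$ for positive trace-class operators [26] shows that the right-hand side tends to $4\ln2\,{\cal V}$. This proves (8).

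## II. Asymptotic results at finite temperature in the large $N$ limit

In this section we prove Theorem 3(c).

### (i) Occupation numbers

Let $Z_N$ be the $N$-th elementary symmetric function of the weights $x_j=e^{-j/\vartheta}$, $j\ge1$. Let $Z'_N$ be the same function with $x_k$ omitted. Put $z_N=Z_{N-1}/Z_N$ and $z'_N=Z'_{N-1}/Z'_N$. From $Z_N=Z'_N+x_kZ'_{N-1}$ we obtain

$$n_k=\frac{x_kz'_N}{1+x_kz'_N}.$$

The same identity shows that $z_N$ lies between $z'_{N-1}$ and $z'_N$. By Newton's inequalities, $z'_N$ is nondecreasing in $N$. Hence $z_N\le z'_N\le z_{N+1}$.

Euler's formula

$$Z_N=e^{-N(N+1)/(2\vartheta)}\prod_{j=1}^N(1-e^{-j/\vartheta})^{-1}$$

gives $z_N=e^{N/\vartheta}-1$. The logarithmic derivative of this expression in $N$ is at most $1/\vartheta+1/N$. With $f$ as in Theorem 3, we conclude that

$$f(k)\le n_k\le e^{1/\vartheta+1/N}f(k),\qquad|(\ln f)'|\le1/\vartheta.\tag{S1}$$

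In both regimes of Theorem 3(c), $N$ and $\vartheta$ tend to infinity, so $n_k/f(k)\to1$ uniformly in $k$.

### (ii) The regime $1\ll r\ll\vartheta$

By (6), $\lambda_k(r)={\rm Prob}(Y\ge k)$, where $Y$ is a Poisson variable of mean $r^2$. Put $k=r^2+\sqrt2\,rx$. The central limit theorem gives $\lambda_k(r)\to\frac12{\rm erfc}\,x$.

For $r\ge1$ we have $\mathbb E\,e^{\pm(Y-r^2)/r}\le e$. Markov's inequality then gives

$$\lambda_k(1-\lambda_k)\le e^{1-\sqrt2|x|},\qquad h(\lambda_k)\le2\ln2\;e^{1/2-|x|/\sqrt2}.\tag{S2}$$

By (S1), $|\ln(f(k)/f(r^2))|\le\sqrt2|x|\,r/\vartheta$. Since $r/\vartheta\to0$, dominated convergence applies to the sums (11), viewed as Riemann sums in $x$ with mesh $1/(\sqrt2r)$. We find

$$\frac{E_C}{\sqrt2\,rf(r^2)}\to\sigma_1,\qquad\frac{\cal V}{\sqrt2\,rf(r^2)}\to\frac14\int_{\mathbb R}{\rm erfc}(x)\,{\rm erfc}(-x)\,dx=\frac1{\sqrt{2\pi}}.$$

The last integral is the constant $\kappa_2$ of Ref. [5]. This proves (12).

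### (iii) Edge regime

Let $\vartheta=\theta\sqrt{2N}$ and $r=\sqrt N+s/\sqrt2$. At fixed $x$ we have $(k-N)/\vartheta\to(x+s)/\theta$, while $N/\vartheta\to\infty$. Equation (S1) then gives

$$n_k\to\frac1{1+e^{(x+s)/\theta}}.$$

Since $n_k\le1$, the bounds (S2) again allow dominated convergence in (11). As $\sqrt2\,r\sim\sqrt{2N}$, we obtain (13) and its counterpart for ${\cal V}$. ∎
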